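\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathit{err}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{Transition boundaries for semi-supervised learning\\ in networks with many classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted inverse Laplacian (WIL) of Li, Ying, Yu and Jing labels a network by mixing a random walk kernel, with weight $\rho$, and a PageRank kernel, with weight $1-\rho$. Their theory treats two classes, and leaves open a growing number $K$ of classes and a general block matrix. We determine how far consistency extends. Suppose that every between-class edge probability is at most $\beta$ times the within-class one, and that a typical node is at distance $k$ from the nearest label. For $\rho<1$, WIL is consistent on all such models if $K^k\beta^{k+1}$ stays below an explicit constant, and not if it stays above. With equal class sizes, the worst-case error jumps from $0$ to $1$ at this constant. For $\rho=1$ the exact condition is $K^{k-1}\beta^k\to0$, so many classes reverse the two-class ranking of the kernels. For $k\ge2$ we construct a model with equal class sizes, equal expected degrees and $\beta\to0$ on which the standard diffusion classifiers misclassify almost every node. Finally, if $k=1$ and every one of many equal classes must be recovered, the optimal weight is $\rho=4/(4+\alpha)$, where $\alpha$ is the damping parameter.
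\end{abstract}

\noindent\textbf{MSC:} Primary 62H30; secondary 05C81.\\
\textbf{Keywords:} semi-supervised learning, block models, unbalanced networks, PageRank.

\section{Introduction}

Label propagation classifies a node by the amount of each known label that diffuses to it. The outcome depends on whether the diffusion is normalized by the degree of the receiving node (the random walk kernel) or of the sending node (the PageRank kernel). Li, Ying, Yu and Jing \cite{LYYJ} combine the two in the weighted inverse Laplacian (WIL). For two classes with size ratio $s\le1$ and out-in ratio $\beta<1$, they give the conditions for consistency
\begin{equation}\label{eq:two}
s>\beta\quad\text{(random walk)},\qquad s+\beta s^2-\beta s-\beta^2>0\quad\text{(PageRank)}.
\end{equation}
The second condition is weaker. They state that their consistency theorem persists for any constant number $K$ of classes, and propose growing $K$ and more general block matrices as open problems. This paper finds the limits of those extensions.

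\subsection*{Networks with many classes}
In the analysis of \cite{LYYJ}, all pairs of classes are linked with the same probability. With many classes this is a strong assumption. Some research fields, for example, collaborate with many others and some with few. We ask only that each between-class probability be \emph{at most} $\beta$ times the within-class probability. Each of our models is thus obtained from theirs by deleting edges between classes, which separates the classes further.

\subsection*{Networks with few labels}
When labels are scarce, most nodes have no labeled neighbor. We describe the supply of labels by the distance $k$ from a typical node to the nearest labeled node, and call $k$ the \emph{depth}. A constant labeled fraction gives $k=1$.

\subsection{Our contributions}

\subsubsection*{Boundary for each fixed $K$}
For $K$ classes, the term $\beta^2$ in \eqref{eq:two} becomes $(K-1)\beta^2$, while the random walk boundary is unchanged. PageRank keeps its advantage exactly when $K<\beta+1/\beta$ (Theorem~\ref{th:fixed}).

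\subsubsection*{Sharp transition for growing $K$}
For every $\rho<1$, damping parameter, size ratio and depth, we find the critical value of $K^k\beta^{k+1}$ (Theorem~\ref{th:sharp}). At depth one, WIL can misclassify almost all nodes although the classes have equal sizes and $\beta$ is only of order $K^{-1/2}$.

\subsubsection*{A limit for tuning}
The pure random walk is consistent up to the larger scale $\beta\asymp K^{-(k-1)/k}$. At that scale a single model defeats all weights $\rho$ at once. For $k\ge2$, reducing the damping parameter or changing the degree normalization does not help (Theorem~\ref{th:all}).

\subsubsection*{The optimal mixture}
The theory in \cite{LYYJ} always favors $\rho=0$, and support for mixing comes from experiments. We prove that a proper mixture strictly beats both pure kernels when every class must be recovered, and we find the best weight (Theorem~\ref{th:mix}).

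\subsection{Organization of the paper}
Section~\ref{s:meth} recalls the algorithm. Section~\ref{s:main} gives the model and the theorems, and Section~\ref{s:ex} the extremal networks. Earlier work is discussed in Section~\ref{s:rel} and remaining questions in Section~\ref{s:conc}. All proofs are in the Appendix.

\section{Methodology}\label{s:meth}

Let $A$ be the adjacency matrix of a graph on $n$ nodes, let $\hat D=\mathrm{diag}(\hat d_i)$ be its degree matrix, and put $\hat P=\hat D^{-1}A$. The $n\times K$ matrix $Y$ has $Y_{ib}=1$ if node $i$ is labeled and belongs to class $b$, and $Y_{ib}=0$ otherwise. For $\alpha\in(0,1)$ and $\rho\in[0,1]$, WIL computes
\[
F=\big(\rho W+(1-\rho)W^T\big)Y,\qquad W=(I-\alpha\hat P)^{-1}=\sum_{t\ge0}\alpha^t\hat P^t.
\]
It assigns each unlabeled node $i$ to a class $b$ maximizing $F_{ib}$, with ties broken arbitrarily. The random walk kernel is $\rho=1$ and the PageRank kernel is $\rho=0$. The default in \cite{LYYJ} is $\alpha=e^{-1/4}$.

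We write $\err$ for the fraction of unlabeled nodes that are misclassified. As in \cite{LYYJ}, consistency means that $\err\to0$ in probability.

\section{Main Results}\label{s:main}

\subsection{Generative Model}
For $K\ge2$, $\beta\in(0,1)$ and $s\in(0,1]$, let $\M(K,\beta,s)$ be the set of pairs $(w,B)$ with
\[
w\in[s,1]^K,\qquad B=B^T,\qquad B_{aa}=1,\qquad 0\le B_{ab}\le\beta\quad(a\ne b).
\]
Class $a$ has $nw_a/\sum_cw_c$ nodes, rounded up or down. Distinct nodes of classes $a$ and $b$ are joined independently with probability $pB_{ab}$. Each label is revealed with probability $\delta\le1/2$, independently of everything else. As in the boundary theorem of \cite{LYYJ}, there are no individual degree parameters and the revealed labels are correct.

All parameters except $s$ may depend on $n$. Put $d=np$. For a fixed integer $k\ge1$, the parameters have \emph{depth} $k$ if
\begin{equation}\label{eq:depth}
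\frac{d}{K^{2k+5}\log n}\to\infty,\qquad \frac{\delta\min\{d^k,n\}}{K^{4k+4}}\to\infty,\qquad\text{and, if }k\ge2,\quad\delta d^{k-1}\to0.
\end{equation}
For fixed $K$ and $\delta$, depth one just means $d/\log n\to\infty$. At every depth, $K$ may grow like a small power of $n$. We say that WIL is \emph{consistent on} $\M(K,\beta,s)$ if it is consistent along every sequence of models in these sets.

\subsection{Main Results}
We begin with the analogue of \eqref{eq:two}. Define
\[
\Gamma_0=s+\beta s^2-\beta s-(K-1)\beta^2,\qquad\Gamma_1=s-\beta .
\]

\begin{theorem}\label{th:fixed}
Fix $K,\beta,s$ and $\rho\in\{0,1\}$, and assume depth one. If $\Gamma_\rho>0$, then WIL is consistent on $\M(K,\beta,s)$ for every sufficiently small $\alpha$. If $\Gamma_\rho<0$, there is a model in $\M(K,\beta,s)$ on which it is inconsistent for every $\alpha\in(0,1)$.
\end{theorem}

\begin{remark}\label{rem:fixed}
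Concerning Theorem~\ref{th:fixed}:
\begin{itemize}
\item $\Gamma_0$ increases with $s$ and equals $\beta(1+\beta^2-K\beta)$ at $s=\beta$. So PageRank tolerates more imbalance than the random walk exactly when $K<\beta+1/\beta$. If $(K-1)\beta^2>1$, it can fail with equal class sizes.
\item The two-class condition does not carry over to $K=3$ even for the block matrix of \cite{LYYJ}. Take $w=(2/5,1,1)$ and all off-diagonal entries $1/2$. The second inequality in \eqref{eq:two} holds, but WIL is inconsistent for every $\alpha$ and $\rho$.
\end{itemize}
\end{remark}

Next we let $K$ grow. For $\rho<1$ put
\[
\Lambda=\frac{(1-\alpha)\,s^{k+1}}{(1-\rho)\,\kappa},\qquad
\kappa=\begin{cases}\max\{s,\alpha\},&k=1,\\ 1,&k\ge2.\end{cases}
\]

\begin{theorem}\label{th:sharp}
Fix $k,s,\alpha$ and $\rho<1$. Assume depth $k$ and $K\to\infty$.
\begin{enumerate}
\item[(i)] If $\limsup K^k\beta^{k+1}<\Lambda$, then WIL is consistent on $\M(K,\beta,s)$.
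\item[(ii)] If $\liminf K^k\beta^{k+1}>\Lambda$, there are models in $\M(K,\beta,s)$ and a constant $c_0>0$ such that $\mathbb P(\err\ge c_0)\to1$.
\item[(iii)] If $s=1$, the models in (ii) can be chosen so that $\err\to1$ in probability.
\end{enumerate}
\end{theorem}

For example, take $k=1$, $\rho=0$ and $s\le\alpha$. The boundary is then $s=\beta\sqrt{\alpha K/(1-\alpha)}$, whereas \eqref{eq:two} gives $s\approx\beta^2$ for small $\beta$.

The constant $\Lambda$ diverges as $\rho\to1$, and at $\rho=1$ the exponent changes. Fix $0<\alpha_1\le\alpha_0<1$. Let $J=[\alpha_1,\alpha_0]$ if $k=1$, and $J=(0,\alpha_0]$ if $k\ge2$. Define
\[
\err^*=\min_{\alpha\in J,\ \rho\in[0,1]}\err .
\]
This is a lower bound on the error of every rule for tuning WIL in this range, even a rule that sees the hidden labels.

\begin{theorem}\label{th:all}
Fix $k$ and $s$. Assume depth $k$ and $K\to\infty$.
\begin{enumerate}
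\item[(i)] For $\rho=1$ and fixed $\alpha$, every sequence of models in $\M(K,\beta,s)$ satisfies
\[
\err\le C\beta(1+K\beta)^{k-1}+o_P(1),\qquad C=C(k,s,\alpha).
\]
\item[(ii)] If $\liminf K^{k-1}\beta^k\ge\lambda$ for some $\lambda\in(0,1]$, there are models in $\M(K,\beta,1)$ with $\err^*\ge c_0\lambda-o_P(1)$, where $c_0>0$ depends only on $k$ and $J$.
\item[(iii)] If $k\ge2$ and $\liminf K^{k-1}\beta^k>4^k$, there are models in $\M(K,\beta,1)$ with $\err^*\to1$ in probability. For even $K$, all rows of $B$ have the same sum.
\end{enumerate}
In particular, the random walk is consistent on $\M(K,\beta,s)$ if and only if $K^{k-1}\beta^k\to0$, and no tuning in $J\times[0,1]$ is consistent under a weaker condition.
\end{theorem}

\begin{remark}\label{rem:all}
Concerning Theorem~\ref{th:all}:
\begin{itemize}
\item Part (iii) also holds for every classifier with scores $\sum_t\gamma_t(\hat D^{-\sigma}A\hat D^{\sigma-1})^tY$, where $\sigma\in\mathbb R$ and $\gamma_t\ge0$ are fixed, $\gamma_k>0$, and $\gamma_t$ decays at least geometrically. This covers the normalized Laplacian method \cite{Zhou}, the family of \cite{AMGS} and heat kernels.
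\item At depth one, a lower bound on $\alpha$ is needed in (ii). As $\alpha\to0$ the random walk becomes a vote among labeled neighbors, which succeeds for fixed $\beta<s$.
\item The models themselves are easy. With equal sizes and $p,\beta$ bounded away from $1$, the classes can be recovered consistently, up to their names, once $d/(K\log K)\to\infty$ \cite{ZZ}.
\end{itemize}
\end{remark}

When $K\to\infty$, a consistent method may lose a few classes entirely. When $K$ is fixed, it may lose none. For fixed $K$ and depth one, let $\beta_K(\alpha,\rho)$ be the supremum of the $\beta$ for which WIL is consistent on $\M(K,\beta,1)$.

\begin{theorem}\label{th:mix}
For all $\alpha\in(0,1)$ and $\rho\in[0,1]$,
\[
\lim_{K\to\infty}K\,\beta_K(\alpha,\rho)^2=\frac{1-\alpha}{\max\{1-\rho,\ \alpha\rho/4\}} .
\]
The limit has the unique maximizer $\rho^*=4/(4+\alpha)$, where it equals the sum of its values at $\rho=0$ and $\rho=1$.
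\end{theorem}

For $\alpha=e^{-1/4}$, the limit is about $0.221$ for PageRank, $1.136$ for the random walk, and $1.357$ at $\rho^*\approx0.837$.

\section{Examples}\label{s:ex}

We describe the networks behind the lower bounds. To \emph{join} classes $a$ and $b$ with strength $x$ is to set $B_{ab}=x$; the strength is $\beta$ unless stated. Off-diagonal entries that are not mentioned are $0$, and weights that are not mentioned are $1$.

\begin{example}[Star]\label{ex:star}
One class has weight $s$ and is joined to all the others.
\end{example}

\begin{example}[Core and outposts]\label{ex:out}
Let $r=\lfloor\beta^{-1/2}\rfloor$. Form $\lfloor K/(r+1)\rfloor$ groups, each with one \emph{outpost} class and $r$ \emph{core} classes. Join all pairs of core classes, across all groups. Join each outpost to the core classes of its group.
\end{example}

This example explains the exponent in Theorem~\ref{th:sharp}. A walk stays in a core class for $k$ steps with probability about $(K\beta)^{-k}$, and this is the class's own score. An outpost has low degree, so under PageRank it gives its core classes a score of order $\beta$. The outpost wins once $K^k\beta^{k+1}$ is large. Small classes can amplify its score by a factor $1/s$, as follows.

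\begin{example}[Small relays]\label{ex:rel}
Fix a small $\epsilon>0$. A group consists of one outpost, $\lceil1/(\epsilon\beta)\rceil$ \emph{relays} of weight $s$, and $\lfloor\epsilon/\beta\rfloor$ core classes of weight $s$. Join each relay to the outpost and to the core classes of its group. Form as many groups as fit into $\epsilon K$ classes. All remaining classes are core classes of weight $1$. Join all pairs of core classes.
\end{example}

In the other examples, a \emph{hub} class is tied to the neighbors of a class more strongly than that class itself is.

\begin{example}[One hub]\label{ex:hub}
Fix $\phi\in(0,1/4]$ and let $h=\lfloor K/3\rfloor$. There are $\lfloor\phi K\rfloor$ \emph{ordinary} classes, $h$ relays, $h$ \emph{sinks} and one hub. Join each sink to all other sinks and all ordinary classes. Join each relay to the hub with strength $\beta$, to every ordinary class with strength $\beta/2$, and to every other relay with strength $\phi\beta$.
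\end{example}

\begin{example}[Equal degrees]\label{ex:reg}
Let $h=\lfloor K/2\rfloor-1$. There are two sets $\mathcal H_1,\mathcal H_2$ of $h$ ordinary classes each, and two hubs $b_1,b_2$. Join ordinary classes with strength $3\beta/4$ within a set and $\beta/4$ across the sets. Join $b_j$ to the classes of $\mathcal H_j$ with strength $\beta$, and join the hubs with strength $\beta/4$. The rows of these $2h+2$ classes all sum to $1+h\beta+\beta/4$.
\end{example}

\begin{example}[Two hubs]\label{ex:two}
Fix classes $a$ and $b$. Join every other class to $a$ with strength $\beta/2$ and to $b$ with strength $\beta$.
\end{example}

\section{Related Works}\label{s:rel}

The kernels in WIL go back to Zhou et al.\ \cite{Zhou} and to Avrachenkov et al.\ \cite{AMGS,AGS}, who compared degree normalizations through random walks and studied the effect of imbalance. The closest result to ours is the two-class boundary \eqref{eq:two} of \cite{LYYJ}.

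Replacing the walk on a block model by a walk on its classes is a standard idea. It is used for seed set expansion in \cite{KUK,AKL,LCM}. Chen, Zhang and Rohe \cite{CZR} use it for degree-corrected models with several blocks, and identify the degree bias of personalized PageRank. That the usual mean-field approximation can fail with few seeds is shown in \cite{AKL}. Our Lemma~\ref{lem:red} is a version of this reduction in which walks shorter than $k$ are dropped. The new part of our analysis is the solution of the resulting extremal problem over block matrices and class sizes.

Avrachenkov and Dreveton \cite{AD} prove almost exact recovery for label spreading with a nonvanishing labeled fraction. Two-community guarantees for other random walk methods appear in \cite{BDO,FN}. For general block matrices and slowly growing $K$, Cai, Liang and Rakhlin \cite{CLR} analyze message passing with weights adapted to the model. We know of no earlier sharp boundary in $K$ for a diffusion classifier over general block matrices.

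Parameter spaces like $\M$ are standard in minimax community detection \cite{ZZ}. That apparently helpful edge changes can defeat an algorithm is the theme of semirandom models \cite{FK,MPW}. Our changes are of a mild kind, since they are made class by class and without seeing the graph.

\section{Conclusion and discussion}\label{s:conc}

The guarantees for WIL extend to many classes and general block matrices up to $\beta\asymp K^{-k/(k+1)}$ when the PageRank kernel has a fixed positive weight. With the best weight they extend up to $\beta\asymp K^{-(k-1)/k}$, and no further.

Several cases remain open. We have not optimized the powers of $K$ in \eqref{eq:depth}, and sampling noise may move the boundaries in sparser graphs. We do not treat $\alpha\to1$ or individual degree parameters. Theorem~\ref{th:mix} is proved only for equal sizes and depth one.

\appendix
\section{Technical Proof}

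Constants $C$ depend only on $k$, $s$ and the fixed bounds on $\alpha$. Define the relative degrees and the walk on classes by
\[
v_a=\sum_cB_{ac}w_c,\qquad P_{ab}=\frac{B_{ab}w_b}{v_a},\qquad R=\sum_{t\ge k}\alpha^{t-k}P^t.
\]
Then $s\le v_a\le\min\{K,1+K\beta\}$. We write $P^t_{ab}$ for an entry of the matrix $P^t$. The walk is reversible: $w_av_aP^t_{ab}=w_bv_bP^t_{ba}$. The \emph{class scores} are
\begin{equation}\label{eq:S}
S_{ab}=\Big(\rho+(1-\rho)\frac{v_a}{v_b}\Big)R_{ab}=\rho R_{ab}+(1-\rho)\frac{w_b}{w_a}R_{ba}.
\end{equation}
Note that $S_{aa}=R_{aa}\ge(P_{aa})^k\ge(s/K)^k$.

\subsection*{From nodes to classes}

\begin{lemma}\label{lem:red}
Assume depth $k$ and fix $\alpha_0<1$. There is a sequence $\eta_n\to0$ such that, with probability tending to one, all but $\eta_nn$ unlabeled nodes $i$ satisfy
\[
\Big|\frac{F_{ib}}{\delta\alpha^k}-S_{ab}\Big|\le\eta_nK^{-k}\qquad\text{for all }b,\ \alpha\in(0,\alpha_0],\ \rho\in[0,1],
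\]
where $a$ is the class of $i$.
\end{lemma}

\begin{proof}
\emph{Degrees.} Let $Z$ be the $n\times K$ membership matrix and let $m=d/\sum_cw_c\ge d/K$. For $i$ in class $a$, the count $(AZ)_{ic}$ is binomial with mean $mB_{ac}w_c+O(1)$. Since $m/\log n\to\infty$, Bernstein's inequality gives an event $\mathcal G$ of probability $1-o(1)$, depending only on the graph, on which every such count is within $C\sqrt{m\log n}$ of $mB_{ac}w_c$.

Put $\epsilon_n=K^{3/2}\sqrt{(\log n)/d}$, which is $o(K^{-k-1})$ by \eqref{eq:depth}. On $\mathcal G$ we have $\hat d_i=mv_a(1+O(\epsilon_n))$, and each row of $\hat PZ-ZP$ has $\ell_1$ norm $O(\epsilon_n)$. Both $\hat P$ and $P$ are stochastic, and
\[
\hat P^tZ-ZP^t=\sum_{j=0}^{t-1}\hat P^j(\hat PZ-ZP)P^{t-1-j}.
\]
So each row of $\hat P^tZ-ZP^t$ has $\ell_1$ norm at most $Ct\epsilon_n$.

\emph{Labels after $k$ steps.} Let $X=Y/\delta-Z$. For an $n\times K$ matrix $M$, put $\|M\|=n^{-1}\sum_i\max_b|M_{ib}|$. Split $\hat P^k=Q+Q'$, where $Q$ collects the self-avoiding walks.

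A $k$-step walk revisits a node with probability at most $k^2/\min_i\hat d_i$. On $\mathcal G$ the row sums of $Q'$ are therefore at most $CK/d$. Each row of $X$ has expected $\ell_1$ norm at most $2$, so $\E(\|Q'X\|\mid A)\le CK/d$ on $\mathcal G$.

Let $N_{ij}$ be the number of self-avoiding paths of length $k$ from $i$ to $j$. The rows of $X$ are independent and centered. Hence, on $\mathcal G$,
\[
\E\Big(\sum_b(QX)_{ib}^2\Bigm|A\Big)\le\frac1\delta\sum_jQ_{ij}^2\le\frac1\delta\Big(\frac{CK}d\Big)^{2k}\sum_jN_{ij}^2 .
\]
The last sum counts ordered pairs of paths from $i$ with a common endpoint. Pairs of identical paths contribute at most $d^k$ in expectation. The union of two distinct such paths is connected and contains a cycle. If it has $e\le2k$ edges, it thus has at most $e-1$ nodes other than $i$. There are boundedly many shapes, and each contributes at most $n^{e-1}p^e\le d^{2k}/n$. So $\E\sum_jN_{ij}^2\le d^k+Cd^{2k}/n$, and
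\[
\E\big[1_{\mathcal G}\|\hat P^kX\|\big]\le\frac{CK^k}{\sqrt{\delta\min\{d^k,n\}}}+\frac{CK}d=o(K^{-k-2}).
\]

\emph{Longer walks.} Since $\sum_i\hat d_i\hat P^j_{il}=\hat d_l$, every column sum of every power of $\hat P$ is at most $\max_i\hat d_i/\min_i\hat d_i\le CK$ on $\mathcal G$. Hence $\|\hat P^tX\|\le CK\|\hat P^kX\|$ for all $t\ge k$. Together with the first step, this gives
\[
\sum_{t\ge k}\alpha_0^{t-k}\,\|\delta^{-1}\hat P^tY-ZP^t\|=o_P(K^{-k-1}).
\]
By Markov's inequality over the nodes, with probability tending to one all but $o(n)$ nodes satisfy
\begin{equation}\label{eq:node}
\sum_{t\ge k}\alpha_0^{t-k}\max_b\big|\delta^{-1}(\hat P^tY)_{ib}-P^t_{ab}\big|=o(K^{-k-1}).
\end{equation}

\emph{Shorter walks.} The term $t=0$ vanishes at an unlabeled node. For $k\ge2$, the terms $1\le t<k$ vanish unless a labeled node lies within distance $k-1$. This has probability at most $k\delta d^{k-1}\to0$, so it affects $o_P(n)$ nodes. The remaining unlabeled nodes satisfy $(WY)_{ib}/(\delta\alpha^k)=R_{ab}+o(K^{-k-1})$, uniformly in $b$ and $\alpha\le\alpha_0$.

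Finally, $W^T=\hat DW\hat D^{-1}$ and $W$ has nonnegative entries. On $\mathcal G$, therefore,
\[
F_{ib}=(1+O(\epsilon_n))\Big(\rho+(1-\rho)\frac{v_a}{v_b}\Big)(WY)_{ib}.
\]
The lemma follows because $v_a/v_b\le K/s$ and $R_{ab}\le1/(1-\alpha_0)$.
\end{proof}

Fix any constant $c_1>0$. Call class $a$ \emph{safe} if $S_{aa}-S_{ab}\ge c_1K^{-k}$ for all $b\neq a$, and \emph{lost} if $S_{ab}-S_{aa}\ge c_1K^{-k}$ for some $b$. Since $S_{aa}\ge(s/K)^k$, a ratio $S_{ab}/S_{aa}$ bounded away from $1$ gives such a gap. By Lemma~\ref{lem:red} and the law of large numbers, up to $o_P(1)$, $\err$ is at least the fraction of nodes in lost classes and at most the fraction outside safe classes. The rest of the Appendix is deterministic.

\subsection*{A fixed number of classes}

\begin{proof}[Proof of Theorem~\ref{th:fixed}]
As $\alpha\to0$, $R\to P$ uniformly on the compact set $\M(K,\beta,s)$. For sufficiency it is thus enough to prove $S_{aa}>S_{ab}$ with $R$ replaced by $P$. Put $x=B_{ab}$. For $\rho=1$ we need $w_a>xw_b$, which follows from $s>\beta$. For $\rho=0$ we need $w_a/v_a>xw_b/v_b$. We have $v_b\ge w_b+xw_a$ and $v_a\le w_a+xw_b+(K-2)\beta$. Hence
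\[
\frac{v_b}{w_b}-\frac{xv_a}{w_a}\ge1-x(1-s)-\frac{x^2+(K-2)x\beta}{s}\ge\frac{\Gamma_0}s>0 .
\]

Suppose $\Gamma_1<0$. Join a class $a$ of weight $s$ to a class $b$ of weight $1$, and join nothing else. Then $P_{aa}<P_{ab}$ and $P_{ba}<P_{bb}$. So $P^t_{aa}<P^t_{ab}$ for all $t\ge1$, and $a$ is lost for $\rho=1$.

Suppose $\Gamma_0<0$. Take Example~\ref{ex:star}, with center $a$ and any $b\ne a$. By symmetry, the indicator that the walk is in $a$ is a two-state Markov chain. Let $\pi$ be its stationary probability and $\theta=P_{aa}-P_{ba}\in(-1,1)$. For $c\in\{a,b\}$ and $t\ge1$ we have $P^t_{ca}=\pi+(P_{ca}-\pi)\theta^{t-1}$, so
\[
R_{ca}=\frac{P_{ca}}{1-\alpha\theta}+\pi\Big(\frac1{1-\alpha}-\frac1{1-\alpha\theta}\Big).
\]
The last term is nonnegative and does not depend on $c$. For $\rho=0$ this gives
\begin{equation}\label{eq:star}
S_{ab}-S_{aa}=\frac{R_{ba}}s-R_{aa}\ge\frac{P_{ba}/s-P_{aa}}{1-\alpha\theta}.
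\end{equation}
The numerator is $\beta/(1+\beta s)-s/(s+(K-1)\beta)$, which has the sign of $-\Gamma_0$. So $a$ is lost for every $\alpha$.
\end{proof}

The model in Remark~\ref{rem:fixed} has the same symmetry, so \eqref{eq:star} applies to it. There $v_a=7/5$ and $v_b=17/10$, and $P_{ba}/s=5/17>2/7=P_{aa}$. Thus $a$ is lost at $\rho=0$. Since $v_a<v_b$, raising $\rho$ only increases $S_{ab}$.

\subsection*{A growing number of classes}

The next lemma controls the two kernels differently. The PageRank term is small for every class, while the random walk term is much smaller on average.

\begin{lemma}\label{lem:bounds}
For each model in $\M(K,\beta,s)$ there are numbers $H_a\ge0$ with $\sum_aw_aH_a\le C\sum_aw_a$ such that, for all $b\ne a$,
\begin{gather}
R_{ab}\le\frac{\beta H_a}{v_a},\qquad R_{aa}\le\frac{(P_{aa})^k}{1-\alpha P_{aa}}+\frac{\beta H_a}{v_a},\label{eq:rw}\\
\frac{w_b}{w_a}R_{ba}\le\frac{\kappa\beta}{(1-\alpha)s}+C\beta P_{aa}.\label{eq:pr}
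\end{gather}
\end{lemma}

\begin{proof}
Put $f_j(a)=\sum_cP^{j-1}_{ac}/v_c\le1/s$. For $c\ne b$ we have $P_{cb}\le\beta w_b/v_c$. Decomposing a walk by the last time $j$ at which it enters $b$ from another class gives, for all $a$ and $b$,
\begin{equation}\label{eq:last}
P^t_{ab}\le1_{\{a=b\}}(P_{aa})^t+\beta w_b\sum_{j=1}^tf_j(a)(P_{bb})^{t-j}.
\end{equation}
This proves \eqref{eq:rw} with $H_a=v_a\sum_{t\ge k}\alpha^{t-k}\sum_{j=1}^tf_j(a)$. By reversibility, $w_av_af_j(a)=\sum_cw_cP^{j-1}_{ca}$. Summing over $a$ yields
\[
\sum_aw_aH_a=\Big(\sum_{t\ge k}t\alpha^{t-k}\Big)\sum_cw_c .
\]

Now exchange $a$ and $b$ in \eqref{eq:last}. Every term with $j<t$ contains a factor $P_{aa}$, so
\[
\frac{w_b}{w_a}R_{ba}\le\beta w_b\,g(b)+C\beta P_{aa},\qquad g(b)=\sum_{t\ge k}\alpha^{t-k}f_t(b)\le\frac1{(1-\alpha)s}.
\]
This is \eqref{eq:pr} for $k\ge2$. For $k=1$ we also have $g(b)=1/v_b+\alpha\sum_cP_{bc}\,g(c)$. With $q=P_{bb}=w_b/v_b$, it follows that
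\[
(1-\alpha q)\,w_b\,g(b)\le q+\frac{\alpha(1-q)}{(1-\alpha)s}.
\]
Since $1-\alpha q=(1-\alpha)q+(1-q)$, the number $(1-\alpha)w_bg(b)$ is at most a weighted average of $1$ and $\alpha/s$. It is therefore at most $\kappa/s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(i) Let $\bar v=1+K\beta$. Lemma~\ref{lem:bounds} and $S_{aa}\ge(w_a/v_a)^k$ give
\[
\max_{b\ne a}\frac{S_{ab}}{S_{aa}}\le\frac{\beta\bar v^k}{\Lambda}+C(1+H_a)\beta\bar v^{k-1}.
\]
The hypothesis forces $\beta\to0$. Hence
\[
\beta\bar v^k=\big(\beta^{1/k}+(K^k\beta^{k+1})^{1/k}\big)^k=K^k\beta^{k+1}+o(1),\qquad\beta\bar v^{k-1}=\beta^{1/k}(\beta\bar v^k)^{1-1/k}\to0 .
\]
By Markov's inequality for $H_a$, the ratio stays below a constant less than $1$, except on classes that hold a fraction $o(1)$ of the nodes. All other classes are safe.

For the lower bounds, note that $\M(K,\beta,s)$ increases with $\beta$. We may therefore assume that $K^k\beta^{k+1}=\lambda$ for a constant $\lambda>\Lambda$. Then $\beta\to0$, $K\beta\to\infty$ and $(K\beta)^{-k}=\beta/\lambda$. All but $o(K)$ classes have $H_a\le\sqrt{K\beta}$, and we consider only these as candidates for being lost. If such a class has $v_a\ge(1-\epsilon-o(1))K\beta$ for a fixed $\epsilon\in[0,1)$, then \eqref{eq:rw} gives
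\begin{equation}\label{eq:own}
S_{aa}\le(1+o(1))\frac{w_a^k\,\beta}{(1-\epsilon)^k\lambda}.
\end{equation}

(iii) Take Example~\ref{ex:out}. Since $r\to\infty$ and $r=o(K)$, all but $o(K)$ classes are core classes, and \eqref{eq:own} holds for them with $\epsilon=0$. The outpost $b$ of a core class $a$ has $v_b\le1+r\beta\to1$. Walks that wait in $b$ and then step to $a$ give
\begin{equation}\label{eq:outpost}
\frac{w_b}{w_a}R_{ba}\ge\beta\sum_{t\ge k}\alpha^{t-k}v_b^{-t}=(1-o(1))\frac\beta{1-\alpha}.
\end{equation}
Thus $S_{ab}/S_{aa}\ge\lambda/\Lambda-o(1)$, and all but $o(K)$ classes are lost.

(ii) First let $k=1$ and $s\ge\alpha$, so that $\Lambda=(1-\alpha)s/(1-\rho)$. In Example~\ref{ex:out}, give weight $s$ to $\lfloor\epsilon K\rfloor$ core classes. Both \eqref{eq:own} and \eqref{eq:outpost} apply to them, so $S_{ab}/S_{aa}\ge(1-\epsilon)\lambda/\Lambda-o(1)$. For small $\epsilon$, all but $o(K)$ of them are lost.

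In all other cases take Example~\ref{ex:rel}. Let $a$ be a core class in a group with outpost $b$. Then $v_a\ge(1-\epsilon)K\beta$. From $b$ the walk moves to a relay of the group with probability at least $s/(s+\epsilon)$. For large $K$, each such relay $c$ has $v_c\le s(1+2\epsilon)$. So $P_{cc}\ge1/(1+2\epsilon)$ and $P_{ca}\ge\beta/(1+2\epsilon)$. Consequently
\[
\frac{w_b}{w_a}R_{ba}\ge\frac\beta{s+\epsilon}\sum_{t\ge\max\{k,2\}}\frac{\alpha^{t-k}}{(1+2\epsilon)^{t-1}}=(1-O(\epsilon))\frac{\kappa\beta}{(1-\alpha)s}.
\]
With \eqref{eq:own}, this gives $S_{ab}/S_{aa}\ge(1-O(\epsilon))\lambda/\Lambda-o(1)$, which exceeds $1$ by a constant for small $\epsilon$. A group has $O(1/\beta)=o(K)$ classes, so the groups contain $(1+o(1))K\epsilon^3/(1+\epsilon^2)$ core classes. A positive fraction of the nodes therefore lies in lost classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
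(i) For $\rho=1$, \eqref{eq:rw} gives $S_{ab}/S_{aa}\le s^{-k}H_a\beta(1+K\beta)^{k-1}$ for all $b\neq a$. By Markov's inequality, the classes for which this bound exceeds $1/2$ hold a fraction at most $C\beta(1+K\beta)^{k-1}$ of the nodes. The others are safe.

(ii) The hypothesis implies $K\beta\to\infty$. Take Example~\ref{ex:hub}, with $a$ ordinary and $b$ the hub. The relative degrees satisfy
\[
v_a\sim\tfrac12K\beta,\qquad v_b\sim\tfrac13K\beta,\qquad v_{\rm relay}\sim\tfrac56\phi K\beta,\qquad v_{\rm sink}\ge h\beta .
\]
For large $K$ we have $v_a\ge v_b$, so $S_{ab}\ge R_{ab}$ for every $\rho$.

Let $q_j$ be the probability that the walk from $a$ is at a relay at time $j$. The first step reaches a relay with probability tending to $1/3$. From a relay, the next step ends at a relay with probability tending to $2/5$. So $q_j\ge4^{-j}$ for all $j\ge1$ when $K$ is large. Conditioning on the position at time $t-1$ gives
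\[
P^t_{ab}\ge\frac{q_{t-1}\beta}{v_{\rm relay}},\qquad P^t_{aa}\le\frac{q_{t-1}\beta}{2v_{\rm relay}}+\frac1h+\frac{P^{t-1}_{aa}}{v_a}.
\]
For fixed $\phi$, the second inequality gives $P^t_{aa}\le v_a^{-t}+O(1/K)$ uniformly in $t$, by induction. Its last term is therefore at most $v_a^{-t}+o(1/K)$. For large $K$ and all $t\ge1$ we obtain
\[
K(P^t_{ab}-P^t_{aa})\ge\frac{q_{t-1}}{2\phi}-4-Kv_a^{-t}.
\]
Multiply by $\alpha^{t-k}$ and sum over $t\ge k$. Keeping only the positive term with $t=\max\{k,2\}$, we find that for all $\alpha\in J$ and all $\rho$,
\[
K(S_{ab}-S_{aa})\ge\frac{\omega}{2\phi}-\frac4{1-\alpha_0}-\frac{2^{k+1}}\lambda,
\]
where $\omega=\alpha_1/4$ if $k=1$ and $\omega=4^{1-k}$ otherwise. For $\phi=c_0\lambda$ with $c_0$ small, the right side is at least $1$. All ordinary classes are then lost, uniformly in $\alpha$ and $\rho$.

(iii) Choose $\lambda$ with $4^k<\lambda<\liminf K^{k-1}\beta^k$. Take Example~\ref{ex:reg}, with $a\in\mathcal H_1$ and $b=b_1$. The common relative degree is $v\sim K\beta/2\to\infty$, and $S_{ab}=R_{ab}$ for every $\rho$. Put
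\[
\Delta_t=P^t_{ab}-P^t_{aa},\qquad e_t=\sum_{c\in\mathcal H_1\setminus\{a\}}P^t_{ac}-\sum_{c\in\mathcal H_2}P^t_{ac}+P^t_{ab_2}\in[-1,1].
\]
Subtracting column $a$ of $B$ from column $b$ gives
\[
v\Delta_t=(1-\beta)\Delta_{t-1}+\frac\beta4e_{t-1},\qquad\Delta_0=-1.
\]
Iterating this recursion, we get
\begin{equation}\label{eq:delta}
\Delta_t\ge\frac\beta{4v}\Big(e_{t-1}-\frac1{v-1}\Big)-v^{-t}.
\end{equation}
At any time $t\ge1$, each single class has probability at most $1/v\to0$. From an ordinary class, the walk stays in the same set $\mathcal H_j$ with probability tending to $3/4$, and moves to the other with probability tending to $1/4$. So $e_t\to2^{-t}$ for each fixed $t\ge1$. As $k\ge2$, dominated convergence gives $\sum_{t\ge k}\alpha_0^{t-k}|e_{t-1}-2^{1-t}|\to0$.

We also have $K\beta/(4v)\to1/2$ and $K\sum_{t\ge k}v^{-t}\le2^k/\lambda+o(1)$. Summing \eqref{eq:delta} therefore yields
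\[
K(S_{ab}-S_{aa})\ge2^{-k}-2^k/\lambda-o(1),
\]
uniformly in $\alpha\le\alpha_0$ and $\rho$. The constant on the right is positive. By symmetry, all $2h\sim K$ ordinary classes are lost.
\end{proof}

For the classifiers in Remark~\ref{rem:all}, note that $(\hat D^{-\sigma}A\hat D^{\sigma-1})^t=\hat D^{1-\sigma}\hat P^t\hat D^{\sigma-1}$. Among the $2h+2$ classes of Example~\ref{ex:reg}, the two outer factors change each entry by a factor $1+O(\epsilon_n)$. Choose $\alpha_0<1$ with $\gamma_t=O(\alpha_0^t)$. The proof of (iii) then applies, with \eqref{eq:node} and \eqref{eq:delta} summed against $\gamma_t/\gamma_k$ in place of $\alpha^{t-k}$.

\subsection*{The optimal mixture}

Here no class may be discarded, so the average bound on $H_a$ is not enough. We use instead the linear equation satisfied by a column of $R$.

\begin{proof}[Proof of Theorem~\ref{th:mix}]
We have $k=1$ and $w\equiv1$. Let $K\to\infty$ with $K\beta^2=\lambda$ fixed. For classes $a\ne b$ put
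\[
z_c=\frac{(1-\alpha)R_{ca}}\beta,\qquad x_c=\frac{B_{ac}}\beta,\qquad y_c=\frac{B_{bc}}\beta,\qquad\av f=\frac1K\sum_{c\ne a,b}f_c .
\]
The identity $R=P+\alpha PR$ becomes
\begin{equation}\label{eq:z}
v_cz_c=(1-\alpha)x_c+\alpha\sum_eB_{ce}z_e\qquad\text{for all }c.
\end{equation}
By \eqref{eq:S}, $(1-\alpha)v_aS_{ab}=\beta z_b(\rho v_b+(1-\rho)v_a)$ and $(1-\alpha)v_aS_{aa}=\beta v_az_a$. Also $\beta v_a=\lambda\av x+o(1)$ and $\beta v_b=\lambda\av y+o(1)$. If $\max_cz_c=O(1)$, then \eqref{eq:z} at $c=a$ gives
\begin{equation}\label{eq:gap}
(1-\alpha)v_a(S_{ab}-S_{aa})=\lambda T-(1-\alpha)+o(1),
\end{equation}
where
\[
T=z_b\big(\rho\av y+(1-\rho)\av x\big)-\alpha\av{xz}.
\]
Under the same condition, \eqref{eq:z} at $c=b$ gives
\begin{equation}\label{eq:zb}
z_b\av y=\alpha\av{yz}+o(1).
\end{equation}

\emph{Failure above the threshold.} If $\lambda(1-\rho)>1-\alpha$, Example~\ref{ex:out} has a lost class for large $K$, by the proof of Theorem~\ref{th:sharp}(iii).

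If $\lambda\alpha\rho/4>1-\alpha$, take Example~\ref{ex:two}. Every entry in column $a$ of $P$ is $O(\beta)$, so $\max_cz_c=O(1)$. For $c\ne a,b$ we have $v_c\to1$, and \eqref{eq:z} gives $z_c\to1/2$. Then \eqref{eq:zb} gives $z_b\to\alpha/2$, and $T\to\alpha\rho/4$. By \eqref{eq:gap}, $a$ is lost for large $K$.

\emph{Success below the threshold.} Suppose that $S_{ab}\ge S_{aa}$ for some model and some $a\neq b$, along a sequence $K\to\infty$. We will prove that $\max_cz_c=O(1)$ and that, along a subsequence,
\begin{equation}\label{eq:T}
T\le\max\{1-\rho,\ \alpha\rho/4\}+o(1).
\end{equation}
By \eqref{eq:gap}, this is impossible when $\lambda$ is below the claimed limit. For such $\lambda$ and each large $K$, we then have $S_{aa}>S_{ab}$ for all $a\ne b$ throughout the compact set $\M(K,\beta,1)$. All classes are safe, and the theorem follows.

By \eqref{eq:pr}, every off-diagonal entry of $R$ is $O(\beta)$. Hence $P_{aa}\le S_{aa}\le S_{ab}=O(\beta)$, and $z_a=O(1)$. Applying \eqref{eq:pr} again gives $z_c\le1+o(1)$ uniformly in $c\ne a$.

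If $\av y\to0$, then $T\le1-\rho+o(1)$. Otherwise pass to a subsequence on which $\av y$ is bounded away from zero. Put
\[
\bar z=\frac{\av{yz}}{\av y}\in[0,1+o(1)],\qquad\mu=(1-\rho)\bar z .
\]
By \eqref{eq:zb}, $z_b=\alpha\bar z+o(1)$. Thus
\begin{equation}\label{eq:Phi}
T=\alpha\,\av{\rho yz+(\mu-z)x}+o(1).
\end{equation}

To eliminate $x$, we test \eqref{eq:z} against $\psi_c=(z_c-\mu)_+$, as in Stampacchia's proof of the maximum principle. Multiplying by $\psi_c$, summing over all $c$ and using the symmetry of $B$, we get
\[
(1-\alpha)\sum_c\psi_cx_c=(1-\alpha)\sum_cv_c\psi_cz_c+\frac\alpha2\sum_{c,e}B_{ce}(\psi_c-\psi_e)(z_c-z_e).
\]
The last sum is nonnegative, and $v_c\ge1$. The terms $c=a,b$ on the left are $O(1/\beta)=o(K)$. Therefore $\av{\psi x}\ge\av{\psi z}-o(1)$.

Now write $\mu-z=(\mu-z)_+-\psi$ in \eqref{eq:Phi}, and use $x_c\le1$ for $c\neq a,b$. We may also add $\nu\av{y(\bar z-z)}=0$, and we choose $\nu=\rho+\mu-2\bar z$. This gives $T\le\alpha\av{\Psi(y,z)}+o(1)$, where
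\[
\Psi(y,z)=y\big(\rho z+\nu(\bar z-z)\big)+(\mu-z)_+-z(z-\mu)_+ .
\]
It remains to bound $\Psi$ for $y\in[0,1]$ and $z\ge0$. It is affine in $y$, and it is affine in $z$ on $[0,\mu]$. So three cases suffice:
\begin{align*}
\Psi(0,z)&\le\mu\le1-\rho+o(1),\\
\Psi(1,z)&=\rho\bar z(1-\bar z)-(z-\bar z)^2\le\rho/4\qquad(z\ge\mu),\\
\Psi(1,0)&=\bar z-(1+\rho)\bar z^2\le\frac1{4(1+\rho)} .
\end{align*}
The last bound is at most $1-\rho$ if $\rho\le3/4$, and at most $\rho/4$ if $\rho\ge3/4$. Hence $T\le\alpha\max\{1-\rho,\rho/4\}+o(1)$, which implies \eqref{eq:T}.

Finally, $\max\{1-\rho,\alpha\rho/4\}$ is smallest where its two terms agree, at $\rho=4/(4+\alpha)$. The limit there is $(1-\alpha)+4(1-\alpha)/\alpha$.
\end{proof}

\end{document}
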